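# Uncertainty principles for derivative-based and sensitivity-based active subspaces: Gaussian inputs and polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboni and Kucherenko compare two matrices for dimension reduction: the Gram matrix $C$ of the partial derivatives of a model, and the Gram matrix $K$ of its total sensitivity functionals. We ask whether both spectra can decay while many inputs remain influential. For Gaussian inputs with any nonsingular correlation matrix, $\operatorname{rank}C+\operatorname{rank}K$ is at least the number of influential inputs. This fails for i.i.d. inputs with any other sub-Gaussian density. For multi-affine models of independent standardized inputs, with non-normalized total indices $T_j$, we prove the reverse Hadamard inequality $\det(I+C)\det(I+K)\ge\prod_j(1+T_j)$, whose constant is optimal. We then show that if $r$ eigenvalues of $C$ and $s$ eigenvalues of $K$ are kept, the total indices of all but $4(r+s)$ inputs sum to at most a constant times the sum of the discarded eigenvalues. For Gaussian inputs, the constant depends only on the extreme eigenvalues of the correlation matrix and on the largest ratio of a derivative-based measure to a total index. For polynomial models of independent inputs, it depends only on the marginal laws and on the degree in each input.

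*Keywords:* Active subspaces, Dependent variables, DGSMs, Total Sobol' indices, Uncertainty principle

*MSC:* 49Q12, 26D10, 15A45, 60E15.

## 1. Introduction

There are two standard ways to reduce the dimension of a model $f(X_1,\dots,X_d)$. Screening discards the inputs with small total Sobol' indices. The derivative-based active subspace method [2] keeps the leading eigenvectors of $C=\mathbb E[\nabla f\,\nabla f^{T}]$. Lamboni and Kucherenko [1] proposed a third way, which keeps the leading eigenvectors of the covariance matrix $K$ of the total sensitivity functionals (SFs). They also defined versions of both matrices for non-independent inputs.

In the experiments of [1], neither matrix method dominates. Its Section 4.3 notes that $C$ is diagonal for certain products, while $K$ is diagonal for additive models. For instance, with independent standard Gaussian inputs,
$$
f=x_1+\dots+x_d:\quad C=\mathbf 1\mathbf 1^T,\ K=I;\qquad\qquad f=x_1\cdots x_d:\quad C=I,\ K=\mathbf 1\mathbf 1^T .
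$$
Screening is useless for both models. In each of them one matrix has rank one and the other has a flat spectrum. We ask whether this is forced: *can both spectra decay for a model that screening cannot reduce?*

This paper gives three answers.

- For nonsingular Gaussian inputs, the two ranks add up to at least the number of influential inputs. Among i.i.d. inputs with a sub-Gaussian density, this property characterizes the Gaussian laws (Theorem 1).
- For multi-affine models of independent standardized inputs, the two matrices satisfy a sharp reverse Hadamard inequality (Theorem 2). When the total indices are spread over many inputs, the shares of the trace explained by a few eigenvalues of $C$ and a few eigenvalues of $K$ therefore sum to at most $1+o(1)$.
- If the spectra are small after $r$ and $s$ eigenvalues, then only $4(r+s)$ inputs matter (Theorem 3). This holds for polynomial models of independent inputs, and for Gaussian inputs whose derivative-based global sensitivity measures (DGSMs) are at most $L$ times their total indices. The constants depend on the degree and marginals, or on $L$ and the conditioning of the correlations, but not otherwise on $d$. For independent Gaussian inputs, Theorem 4 gives a derivative-free version in terms of the error of an arbitrary ridge approximation.

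Earlier links between the two kinds of measures bound total indices from above by DGSMs or activity scores [3, 4, 5], or study total indices of ridge functions and of rotated inputs [8, 9]. They involve the diagonal of $K$, which does not distinguish the two models above. For independent inputs, the off-diagonal entries of $K$ are the superset importances, or total interaction indices, of [6, 7].

The closest results that we know come from physics. Urizar-Lanz and Tóth [10] prove an uncertainty relation between the number and annihilation operators of one mode, and Lemma 2 below is in that spirit. A theorem of Tennie, Vedral and Schilling [11] says, in the present terms, that the largest eigenvalue of $C$ is at most $N(d-N+1)/d$ for a homogeneous multi-affine model of degree $N$ and unit norm. We know of no earlier inequality between the full spectra of $C$ and $K$.

Section 2 gives the notation and two lemmas. Sections 3, 4 and 5 treat ranks, determinants and trailing eigenvalues. Section 6 examines sharpness on test functions, and Section 7 concludes. The longer proofs are in the appendices.

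## 2. Preliminaries

The norm $\|\cdot\|$ and the inner product are those of $L^2$ under the law of $\mathbf X$, and $|\cdot|$ is the Euclidean norm. Each statement says which of the following assumptions it uses.

**Assumption (A).** $f$ is weakly differentiable, and $f$ and $\nabla f$ have finite second moments.

**Assumption (I).** The inputs are independent and have densities.

**Assumption (G).** $\mathbf X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix.

### 2.1. Total sensitivity functionals and the two matrices

Under (I), let $E_j$ integrate out $X_j$. Under (G), following the dependency model used in [1], let $E_j$ integrate out $X_j$ while the residual $\mathbf X-\Sigma\mathbf e_jX_j$ stays fixed. In both cases $Q_j:=I-E_j$ is an orthogonal projection, and $Q_jf$ is the total SF of $X_j$. Put
$$
C_{jk}:=\langle\partial_jf,\partial_kf\rangle,\qquad K_{jk}:=\langle Q_jf,Q_kf\rangle,\qquad T_j:=K_{jj}.
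$$
Thus $T_j$ is the non-normalized total index. We call $X_j$ *influential* if $T_j>0$. The eigenvalues of $C$ and $K$ are $\lambda_1\ge\dots\ge\lambda_d$ and $\gamma_1\ge\dots\ge\gamma_d$. For integers $r,s\ge0$, let
$$
\Delta_{r,s}:=\sum_{i>r}\lambda_i+\sum_{i>s}\gamma_i .
$$

The DGSM of $X_j$ is $\nu_j:=\|\partial_jf\|^2$ under (I). Under (G) it is $\nu_j:=\|(\Sigma\nabla f)_j\|^2$, the second moment of the dependent partial derivative. For influential inputs, set $L_j:=\nu_j/T_j$.

**Remark 1.** Under (G), the dependent-gradient matrix of [1] is $C'=\Sigma^{-2}C\Sigma^{-2}$. It has the same rank as $C$, and its eigenvalues satisfy $\lambda_i\le\|\Sigma\|_{\rm op}^4\lambda_i'$. Theorems 1(i) and 3(i) therefore transfer to $C'$.

### 2.2. Regularized residuals

Let $M$ be the Gram matrix of vectors $c_1,\dots,c_d$, with eigenvalues $\mu_i$. For $j\notin S\subseteq\{1,\dots,d\}$, define
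$$
R_M(j\mid S):=\min_{v\in\mathbb R^S}\Big\{|v|^2+\Big\|c_j-\sum_{k\in S}v_kc_k\Big\|^2\Big\}.
$$
Part (i) of the next lemma is standard. Part (ii) is a regularized form of the sampling argument of Cohen et al. [12, Theorem 1].

**Lemma 1.** (i) We have
$$
\det(I+M)=\prod_j\big(1+R_M(j\mid\{k:k<j\})\big)=\prod_j\big(1+R_M(j\mid\{k:k>j\})\big).
$$

(ii) Let $H$ be a uniformly random subset of $\{1,\dots,d\}$, and let $R_j:=R_M(j\mid H\setminus\{j\})$. Then
$$
\mathbb E\sum_j\frac{R_j}{1+R_j}\le2\sum_i\frac{\mu_i}{1+\mu_i}.
$$

*Proof.* The matrix $I+M$ is the Gram matrix of the vectors $(\mathbf e_k,c_k)$. The squared distance from the $j$-th of them to the span of those indexed by $S$ is $1+R_M(j\mid S)$. Writing $M_S$ for a principal submatrix, this gives
$$
1+R_M(j\mid S)=\frac{\det(I+M_{S\cup\{j\}})}{\det(I+M_S)}=\frac1{[(I+M_{S\cup\{j\}})^{-1}]_{jj}},
$$
and (i) follows. Since $R_j$ is independent of the event $\{j\in H\}$, the left side of (ii) equals
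$$
2\,\mathbb E\sum_{j\in H}\frac{R_j}{1+R_j}=2\,\mathbb E\operatorname{Tr}\big[M_H(I+M_H)^{-1}\big].
$$
Eigenvalue interlacing completes the proof. ∎

### 2.3. Predicting from disjoint groups of inputs

The proofs share one idea. We predict $\partial_jf$ from the derivatives in one group of inputs, and $Q_jf$ from the SFs of a *disjoint* group. The two predicting operators commute, whereas $\partial_j$ and $Q_j$ do not. This limits how accurate both predictions can be.

Fix $j$, disjoint sets $S,S'$ not containing $j$, and vectors $v\in\mathbb R^S$ and $w\in\mathbb R^{S'}$, extended by zeros. Write
$$
U:=\sum_{k\in S}v_k\partial_k,\quad W:=\sum_{k\in S'}w_kQ_k,\quad \phi:=(\partial_j-U)f,\quad \psi:=(Q_j-W)f. \tag{1}
$$

Under (G), let $\mathbf X=\Sigma^{1/2}\mathbf Z$ with $\mathbf Z$ standard Gaussian. For a unit vector $a$, let $E_a$ integrate out $a\cdot\mathbf Z$, and let $D_a$ be the derivative along $a$ in the $\mathbf Z$ coordinates. With $\theta_k:=\Sigma^{1/2}\mathbf e_k$, we have $E_k=E_{\theta_k}$ and $\nu_k=\|D_{\theta_k}f\|^2$. The Gaussian Poincaré inequality reads $\|(I-E_a)f\|\le\|D_af\|$. In particular, $L_k\ge1$.

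Now let $a$ be the unit vector along $\Sigma^{-1/2}(\mathbf e_j-v)$, and put $F:=E_a$. Since $a\perp\theta_k$ for $k\in S'$,
$$
\rho:=(a\cdot\theta_j)^2=\frac1{(\mathbf e_j-v)^T\Sigma^{-1}(\mathbf e_j-v)}\in(0,1],\qquad D_af=\sqrt\rho\,\phi,\qquad FW=WF. \tag{2}
$$

**Lemma 2.** Assume (A), (G) and $T_j>0$, and let $\beta:=(\rho/e)^{L_j}$. If $\rho\|\phi\|^2\le\beta T_j/16$, then
$$
\|(I-F)Q_jFf\|^2\ge\beta T_j/4 .
$$

*Proof.* See Appendix A. ∎

## 3. Ranks of the two matrices

**Theorem 1.** Let $m$ denote the number of influential inputs.

(i) Under (A) and (G),
$$
\operatorname{rank}C+\operatorname{rank}K\ge m .
$$
If moreover $\Sigma=I$ and $m\ge1$, the sum is at least $m+1$.

(ii) Let the inputs be i.i.d. with a non-Gaussian density, and suppose that $\mathbb E\,e^{cX_1^2}<\infty$ for some $c>0$. Then for every $d$, some smooth $f$ satisfying (A) has $m=d$ and $\operatorname{rank}C=\operatorname{rank}K=1$.

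*Proof.* See Appendix B. ∎

For $\Sigma=I$, the model $x_1\cdots x_{r-1}(x_r+\dots+x_d)$ has ranks $r$ and $d-r+1$. Hence every split of $m+1$ into two positive ranks occurs.

For bounded inputs, we can describe how the inequality fails.

**Proposition 1.** Assume (I), with compact intervals as supports, and let $f$ be $C^1$ on their product. Then $E_j\partial_jf=0$ for all but at most $\operatorname{rank}C+\operatorname{rank}K$ inputs. Consequently:

(i) if $f$ is monotone in each input, then $\operatorname{rank}C+\operatorname{rank}K\ge m$;

(ii) if $\mathbf X$ is uniform on $[0,1]^d$, at most $\operatorname{rank}C+\operatorname{rank}K$ inputs satisfy $\nu_j<4\pi^2T_j$.

*Proof.* There are exactly $\operatorname{rank}C$ indices $j$ with $\partial_jf\notin\operatorname{span}\{\partial_kf:k<j\}$. Likewise, there are exactly $\operatorname{rank}K$ indices with $Q_jf\notin\operatorname{span}\{Q_kf:k>j\}$. For any other $j$, we can arrange $\phi=\psi=0$ in (1), and these identities hold everywhere by continuity. Since $W$ commutes with $\partial_j-U$,
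$$
0=(\partial_j-U)Wf=(\partial_j-U)(f-E_jf)=E_jUf=E_j\partial_jf .
$$
If $\partial_jf$ has constant sign, it must vanish, which gives (i). For uniform inputs, the identity says that $f|_{x_j=1}=f|_{x_j=0}$. Wirtinger's inequality then gives (ii). ∎

The threshold $4\pi^2$ is optimal. The model $\sin(2\pi\sum_jx_j)$ has both ranks equal to one, and $\nu_j=4\pi^2T_j$ for all $j$.

## 4. Reverse Hadamard inequalities

A model is *multi-affine* if it is affine in each input separately. For such a model of independent inputs with unit variances, $C$ and $K$ both have diagonal $(T_j)$. Hadamard's inequality then bounds each of $\det(I+tC)$ and $\det(I+tK)$ from above by $\prod_j(1+tT_j)$. Their product obeys the opposite bound.

**Theorem 2.** Let $t>0$.

(i) Assume (I) with unit variances, and let $f$ be multi-affine. Then
$$
\det(I+tC)\,\det(I+tK)\ \ge\ \prod_{j=1}^d(1+tT_j).
$$

(ii) Assume (A), and (G) with $\Sigma=I$. Then
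$$
\det(I+tC)\,\det(I+tK)\ \ge\ \prod_{j:\,T_j>0}\Big(1+\frac t{16}\,\nu_j\,e^{-L_j}\Big)^{1/L_j}.
$$

*Proof.* See Appendix C. ∎

For $f=\sum_jx_j$, the left side of (i) is $(1+td)(1+t)^d$. Hence $T_j$ cannot be replaced by $cT_j$ for any $c>1$ independent of $d$.

**Corollary 1.** In the setting of Theorem 2(i), let $f$ be non-constant, and put $d_{\rm eff}:=(\sum_jT_j)^2/\sum_jT_j^2$. For $r,s\ge1$,
$$
\frac{\sum_{i\le r}\lambda_i}{\operatorname{Tr}C}+\frac{\sum_{i\le s}\gamma_i}{\operatorname{Tr}K}\ \le\ 1+2\Big(\frac{r+s}{d_{\rm eff}}\Big)^{1/3}.
$$

*Proof.* Let $\tau:=\sum_jT_j$, which is the common trace, and let $\eta:=(r+s)/d_{\rm eff}$. Take logarithms in Theorem 2(i). Use $\log(1+x)\le\sqrt x$ for the leading eigenvalues, $\log(1+x)\le x$ for the others, and $\log(1+x)\ge x-x^2/2$ on the right. By the Cauchy–Schwarz inequality,
$$
\sqrt{2t(r+s)\tau}+t\Delta_{r,s}\ \ge\ t\tau-\frac{t^2\tau^2}{2d_{\rm eff}} .
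$$
The choice $t\tau=(2\eta)^{1/3}d_{\rm eff}$ gives $\Delta_{r,s}/\tau\ge1-\frac32(2\eta)^{1/3}\ge1-2\eta^{1/3}$. The left side of the claim equals $2-\Delta_{r,s}/\tau$. ∎

## 5. Trailing eigenvalues and screening

### 5.1. Dimension-free bounds on total indices

**Theorem 3.** Consider either of the following settings.

(i) Assumptions (A) and (G) hold, with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. For any $L\ge1$, put
$$
J:=\{j:\nu_j\le LT_j\},\qquad A:=900\,\kappa\,(2e\kappa)^{2L}.
$$

(ii) Assumption (I) holds, the inputs have finite moments of order $2n$, and $f$ is a polynomial of degree at most $n\ge1$ in each input. Let $\Lambda\ge1$ satisfy
$$
\Lambda^{-2}\,\mathbb V[P(X_k)]\le\mathbb E[P'(X_k)^2]\le\Lambda^2\,\mathbb V[P(X_k)]
$$
for all $k$ and all univariate polynomials $P$ of degree at most $n$. Put
$$
J:=\{1,\dots,d\},\qquad A:=6\,(4n\Lambda^3)^{2n}.
$$

Given $r,s\ge0$, let $B$ consist of the $4(r+s)$ members of $J$ with the largest total indices, or of all of $J$ if it has fewer members. Then
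$$
\sum_{j\in J\setminus B}T_j\ \le\ 4A\,\Big(\sum_{i>r}\lambda_i+\sum_{i>s}\gamma_i\Big).
$$

*Proof.* See Appendix D. ∎

**Remark 2.** In (ii), $\Lambda$ exists by equivalence of norms in finite dimension, and for i.i.d. inputs it does not depend on $d$. In (i), the inputs outside $J$ satisfy $T_j<\nu_j/L$. If the inputs are independent and $J$ contains all of them, the Efron–Stein inequality gives
$$
\|f-\mathbb E[f\mid\mathbf X_B]\|^2\le4A\,\Delta_{r,s}.
$$
In that case, whenever both spectra decay, screening already succeeds with a comparable number of variables.

### 5.2. Ridge approximations

The eigenvectors of $K$ are used in [1] to approximate $f$ by a function of a few linear forms. The next result applies to every approximation of this kind, and it needs no derivatives. Let $\Pi_n$ be the orthogonal projection onto the polynomials of degree at most $n$ in each input.

**Theorem 4.** Assume (G) with $\Sigma=I$. Let $f,g\in L^2$, where $g$ is a function of $r$ linear forms. For all $s\ge0$ and $n\ge1$, some set $B$ of at most $2(r+s)$ inputs satisfies
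$$
\|f-\mathbb E[f\mid\mathbf X_B]\|^2\ \le\ 40\cdot4^n\Big(\|f-g\|^2+\|f-\Pi_nf\|^2+\sum_{i>s}\gamma_i\Big).
$$

*Proof.* See Appendix E. ∎

Thus, for models of bounded degree in each of these inputs, a decaying spectrum of $K$ limits what *any* linear change of coordinates can gain over screening.

## 6. Illustrations

### 6.1. Between a sum and a product

Take independent, centered inputs with unit variances, and let $f=\prod_j(\sqrt{1-p}+\sqrt p\,x_j)$ with $0<p\le1$. Then $T_j=p$, and
$$
C=p(1-p)\mathbf 1\mathbf 1^T+p^2I,\qquad K=p^2\mathbf 1\mathbf 1^T+p(1-p)I .
$$
The first eigenvalues explain the shares $1-p+p/d$ and $p+(1-p)/d$ of the trace. These sum to $1+1/d$. So the limiting bound $1$ in Corollary 1 is attained, and it can be divided between the two methods in any proportion.

### 6.2. An exponential ridge function

Take $\Sigma=I$ and $f=\exp(\omega\sum_jx_j-d\omega^2)$ with $\omega>0$, and put $q:=1-e^{-\omega^2}$. Then
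$$
C=\omega^2\mathbf 1\mathbf 1^T,\qquad K=q^2\mathbf 1\mathbf 1^T+qe^{-\omega^2}I,\qquad T_j=q,\qquad L_j=L:=\omega^2/q\le\omega^2+1 .
$$
This model shows that Theorems 2(ii), 3(i) and 4 all need exponential factors.

- Suppose that Theorem 2(ii) holds with $c$ in place of $1/16$. Take $d$-th roots, let $d\to\infty$, and then let $t\to0$. This gives $c\le e^{L-\omega^2}\le e$. Hence, for every $L>1$, the factor $e^{-L}/16$ is optimal up to an absolute constant.
- In Theorem 3(i), take $d=9$ and $r=s=1$. The constant $4A$ must be at least $e^{L-1}/8$.
- In Theorem 4, take $d=5$, $r=s=1$, $g=f$ and $\omega^2=n/e$. The squared Hermite coefficients of each factor of $f$ are Poisson probabilities with mean $\omega^2$. Chernoff's bound gives $\|f-\Pi_nf\|^2\le5e^{-n/e}$. The constant must therefore be at least $(e^{n/e}-1)/9$.

### 6.3. A linear model with correlated inputs

Take $f=x_1$, as in [1, Section 6.1], but with nine Gaussian inputs of common correlation $\varrho\in(0,1)$. Then $Q_jf=\Sigma_{1j}X_j$, so $L_j=1$ and $T_j\ge\varrho^2$, whereas $\Delta_{1,1}\le8(1-\varrho)$. Letting $\varrho\to1$ shows that the constant in Theorem 3(i) must grow at least linearly in $\kappa$.

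## 7. Conclusion

The examples of [1] suggest that its two methods suit different models. For Gaussian inputs, and for polynomial models of independent inputs, we have shown that the two spectra do constrain each other. With the constants of Theorem 3, they can decay together only if the total indices decay too. For multi-affine models, the trade-off takes the form of a determinant inequality with an optimal constant.

We have not optimized the numerical constants in Theorems 3 and 4. We have also not proved a stable form of Proposition 1 for non-polynomial models. A natural next question is whether Theorem 3 holds on the unit cube for the inputs with $\nu_j\le LT_j$, for each $L<4\pi^2$.

## Appendix A. Proof of Lemma 2

We drop the index $j$ from $Q,T,L,\theta$. Put $\alpha:=\sqrt\beta/4$, so that $\|D_af\|\le\alpha\sqrt T$. Since $\beta\le1/e$, we have $1-\alpha\ge0.848$. The case $\rho=1$ cannot occur, because it would give $\|D_af\|^2\ge T$.

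Write $\theta=\sqrt\rho\,a+\sqrt{1-\rho}\,b$, with $b$ a unit vector orthogonal to $a$. In the same plane, write $b=\sqrt{1-\rho}\,\theta+\sqrt\rho\,\theta'$, with $\theta'$ a unit vector orthogonal to $\theta$.

Let $h_N$ be the orthonormal Hermite polynomials. Any $g\in L^2$ with $g=Fg$ has an expansion $g=\sum_Nh_N(b\cdot\mathbf Z)g_N$, where $g_N$ depends only on the coordinates orthogonal to the plane. Put $\pi_N:=\|g_N\|^2$. The Hermite addition formula is
$$
h_N(b\cdot\mathbf Z)=\sum_{\ell=0}^N\Big[\binom N\ell(1-\rho)^\ell\rho^{N-\ell}\Big]^{1/2}h_\ell(\theta\cdot\mathbf Z)\,h_{N-\ell}(\theta'\cdot\mathbf Z). \tag{3}
$$
It gives $E_\theta h_N(b\cdot\mathbf Z)=\rho^{N/2}h_N(\theta'\cdot\mathbf Z)$, and in the same way $Fh_N(\theta'\cdot\mathbf Z)=\rho^{N/2}h_N(b\cdot\mathbf Z)$. Hence $FQg=\sum_N(1-\rho^N)h_N(b\cdot\mathbf Z)g_N$, and
$$
\|Qg\|^2=\sum_N\pi_N(1-\rho^N),\qquad \|D_\theta g\|^2=(1-\rho)\sum_NN\pi_N,
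$$
$$
\|(I-F)Qg\|^2=\sum_N\pi_N(1-\rho^N)\rho^N .
$$

Now take $g=Ff$. The Poincaré inequality gives $\|Qg\|\ge(1-\alpha)\sqrt T$. Also $D_\theta g=F(D_\theta f-\sqrt\rho\,D_af)$, so $\|D_\theta g\|\le(1+\alpha)\sqrt{LT}$. Therefore
$$
\bar L:=\frac{\|D_\theta g\|^2}{\|Qg\|^2}\le L\Big(1+\frac{4\alpha}{(1-\alpha)^2}\Big).
$$

Under the probability weights $\pi_N(1-\rho^N)/\|Qg\|^2$, the mean of $N$ is at most $\bar L/(1-\rho)$. Jensen's inequality and the bound $\rho^{1/(1-\rho)}\ge\rho/e$ give
$$
\|(I-F)Qg\|\ge\|Qg\|\,(\rho/e)^{\bar L/2}\ge(1-\alpha)\,\beta^{2\alpha/(1-\alpha)^2}\sqrt{\beta T}.
$$
Finally, $2\alpha\log(1/\beta)=\frac12\sqrt\beta\log(1/\beta)\le1/e$. The factor in front of $\sqrt{\beta T}$ is thus at least $0.848\exp(-1/(0.848^2e))>1/2$. ∎

## Appendix B. Proof of Theorem 1

**Part (i).** Suppose that $\partial_jf\in\operatorname{span}\{\partial_kf:k<j\}$ and $Q_jf\in\operatorname{span}\{Q_kf:k>j\}$. We can then arrange $\phi=\psi=0$ in (1). By (2), $f=Ff$, and
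$$
(I-F)Q_jFf=(I-F)Wf=W(I-F)f=0 .
$$
Lemma 2 forces $T_j=0$. The first inclusion fails for exactly $\operatorname{rank}C$ indices, and the second for exactly $\operatorname{rank}K$ indices. This proves the first claim.

Now let $\Sigma=I$. We may delete the non-influential inputs, so that $m=d$. Order the inputs so that $\partial_1f,\dots,\partial_rf$ is a basis of the span of all the derivatives, where $r=\operatorname{rank}C$. By the previous paragraph, $Q_{r+1}f,\dots,Q_df$ are linearly independent. All of them are annihilated by $\mathbb E[\,\cdot\mid X_1,\dots,X_r]$. It suffices to find $i\le r$ for which $Q_if$ is not annihilated, which amounts to showing that $\mathbb E[f\mid X_1,\dots,X_r]$ is not constant.

Let $\mathcal V$ be the range of $C$, and let $P$ be the projection onto the first $r$ coordinates. Each row of $C$ is a combination of its first $r$ rows, so $P$ is injective on $\mathcal V$. The model depends only on the projection of $\mathbf X$ onto $\mathcal V$. Its Hermite coefficient tensor of order $N$ therefore lies in $\mathcal V^{\otimes N}$. Conditioning on $X_1,\dots,X_r$ applies $P^{\otimes N}$ to this tensor, and $P^{\otimes N}$ is injective on $\mathcal V^{\otimes N}$. Since $f$ is not constant, neither is its conditional expectation.

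**Part (ii).** The function $z\mapsto\mathbb E\,e^{zX_1}$ is entire, and its modulus is at most a constant times $e^{|z|^2/(4c)}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two, and $X_1$ would be Gaussian.

Let $z$ be a zero, and put $f:=\operatorname{Re}\exp(z\sum_jx_j)$. Then $E_jf=0$, so $Q_jf=f\ne0$ for all $j$. The derivatives $\partial_jf$ are also equal and nonzero. Both matrices have rank one. ∎

## Appendix C. Proof of Theorem 2

Replacing $f$ by $\sqrt t f$, we may take $t=1$. Apply Lemma 1(i) to $C$ with $S=\{k:k<j\}$, and to $K$ with $S'=\{k:k>j\}$. It suffices to show that, for all $v$ and $w$,
$$
G:=(1+|v|^2+\|\phi\|^2)(1+\|\psi\|^2)
$$
is at least the $j$-th factor on the right side of the theorem. Write $T:=T_j$.

**Part (i).** Center the inputs, so that the multi-affine monomials are orthonormal. Take adjoints in their span. Operators with different indices commute, $\partial_k^*\partial_k=Q_k$, and $\partial_k\partial_k^*=E_k$. Hence $UU^*-U^*U=\sum_kv_k^2(E_k-Q_k)\preceq|v|^2I$, and
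$$
\|U^*h\|\le\|Uh\|+|v|\,\|h\|\quad\text{for all multi-affine }h. \tag{4}
$$
We claim that
$$
T\le\|\psi\|^2+\big(\|\phi\|+|v|\,\|\psi\|\big)^2. \tag{5}
$$

The symmetric operator $W$ commutes with $Q_j$, $\partial_j$ and $U$. So $T$, $\|\phi\|^2$ and $\|\psi\|^2$ are additive over the components of $f$ in the eigenspaces of $W$. By Minkowski's inequality, it is enough to prove (5) when $Wf=\omega f$ and $T>0$. With $p:=\|E_jf\|^2$, we then have
$$
\|\psi\|^2=\omega^2p+(1-\omega)^2T\ \ge\ \frac{pT}{p+T}=:\sigma^2. \tag{6}
$$

Write $f=f_0+x_jf_1$, where $f_0$ and $f_1$ do not involve $x_j$. Then $\|f_0\|^2=p$, $\|f_1\|^2=T$, and $\|\phi\|^2=\|f_1-Uf_0\|^2+\|Uf_1\|^2$. By (4),
$$
\begin{aligned}
T&=\langle f_1,f_1-Uf_0\rangle+\langle U^*f_1,f_0\rangle\\
&\le\sqrt T\,\|f_1-Uf_0\|+\sqrt p\,\|Uf_1\|+|v|\sqrt{pT}\ \le\ \sqrt{p+T}\,\big(\|\phi\|+|v|\sigma\big).
\end{aligned}
$$
Since $T^2/(p+T)=T-\sigma^2$, this proves (5).

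By the Cauchy–Schwarz inequality, $(\|\phi\|+|v|\|\psi\|)^2\le(\|\phi\|^2+|v|^2)(1+\|\psi\|^2)$. Thus (5) gives $G\ge1+T$.

**Part (ii).** Let $T>0$ and $L:=L_j$. Here $\rho=1/(1+|v|^2)$, and $W$ commutes with both $Q_j$ and $F$. Let $\widetilde W$ be obtained from $W$ by moving each eigenvalue to the nearest point of $[0,1]$. Then $Q_j-\widetilde W$ is a contraction, and $\|(Q_j-\widetilde W)f\|\le\|\psi\|$. Since $\widetilde W$ commutes with $F$,
$$
\|(I-F)Q_jFf\|=\|(I-F)(Q_j-\widetilde W)Ff\|\le\|\psi\|+\|(I-F)f\|\le\|\psi\|+\sqrt\rho\,\|\phi\| .
$$
By Lemma 2, $\rho\|\phi\|^2$ and $\|\psi\|^2$ cannot both be smaller than $\beta T/16$. Hence
$$
G=\rho^{-1}(1+\rho\|\phi\|^2)(1+\|\psi\|^2)\ge\rho^{-1}(1+\beta T/16).
$$
Bernoulli's inequality now gives $G^L\ge\rho^{-L}(1+L\beta T/16)\ge1+\nu_je^{-L}/16$. ∎

## Appendix D. Proof of Theorem 3

In each setting we construct a Gram matrix $\widetilde K$ whose $i$-th eigenvalue is at most $\gamma_i$, and which satisfies
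$$
\max\big\{R_C(j\mid S),\,R_{\widetilde K}(j\mid S')\big\}\ \ge\ z_j:=\min\{1,T_j/A\} \tag{7}
$$
for all $j\in J$ and all disjoint $S,S'$ not containing $j$.

This suffices. Take $S=H\setminus\{j\}$ and $S'=H^c\setminus\{j\}$, with $H$ uniformly random. Since $z_j/(1+z_j)\ge z_j/2$, Lemma 1(ii) gives $\sum_{j\in J}z_j\le4(r+s+\Delta_{r,s})$. The hypotheses are invariant under scaling of $f$, so for every $t>0$,
$$
\sum_{j\in J}\min\{1,tT_j/A\}\le4(r+s)+4t\Delta_{r,s}.
$$
We may assume that some $j\in J\setminus B$ has $T_j>0$. Choose $t=A/\max_{j\in J\setminus B}T_j$. The members of $B$ then contribute exactly $4(r+s)$, and each other index contributes $tT_j/A$. The theorem follows.

It remains to prove (7). We may assume that $T:=T_j>0$.

### D.1. Gaussian inputs

The projections $Q_k$ no longer commute. We first show that, for $k\ne j$,
$$
\|(Q_jQ_k-Q_kQ_j)f\|\le|\Sigma_{jk}|\big(\sqrt{T_j}+\sqrt{T_k}\big). \tag{8}
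$$
Both operators act only in the plane spanned by $\theta_j$ and $\theta_k$, and they preserve the total Hermite degree $N$ in that plane. For $N=0$, both vanish. For $N\ge1$, $E_j$ and $E_k$ project onto two distinct lines whose cosine is $|\Sigma_{jk}|^N$. In the span of these lines, $Q_j$ and $Q_k$ project onto two lines with the same cosine. On the orthogonal complement of that span, both are the identity.

Thus, if $P$ projects onto the intersection of the ranges of $Q_j$ and $Q_k$, then $\|Q_jQ_k-P\|_{\rm op}\le|\Sigma_{jk}|$. The commutator applied to $f$ equals $(Q_jQ_k-P)Q_kf-(Q_kQ_j-P)Q_jf$, which proves (8).

Let $\widetilde K$ be the Gram matrix of the vectors $(1+T_k/A)^{-1/2}Q_kf$. It is obtained by multiplying $K$ on both sides by a diagonal contraction, so its eigenvalues are at most those of $K$. Put $\beta_0:=(2e\kappa)^{-L}$, so that $A=900\kappa/\beta_0^2$.

Suppose that (7) fails. After rescaling the coefficients in the second residual, we obtain $v$ and $w$ with
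$$
|v|^2+\|\phi\|^2<z_j,\qquad \sum_kw_k^2\Big(1+\frac{T_k}A\Big)+\|\psi\|^2<z_j\Big(1+\frac TA\Big)\le\frac{2T}A . \tag{9}
$$
By (2), $\rho\ge1/(2\kappa)$ and $\|(I-F)f\|^2\le\rho\|\phi\|^2\le z_j$. We derive incompatible bounds on $h:=(I-F)Q_jf$.

*Lower bound.* In Lemma 2 we have $\beta\ge\beta_0$. The lemma applies, because $z_j\le T/A\le\beta_0T/900$. It gives
$$
\|h\|\ge\|(I-F)Q_jFf\|-\|(I-F)f\|\ge\Big(\frac12-\frac1{30}\Big)\sqrt{\beta_0T}.
$$
Hence $\|h\|^2>\beta_0T/5$.

*Upper bound.* Since $Q_jf=\psi+Wf$ and $FW=WF$,
$$
\|h\|^2=\langle h,Q_jf\rangle=\langle h,\psi\rangle+\langle WQ_jf,(I-F)f\rangle . \tag{10}
$$
The first term is at most $T\sqrt{2/A}$, by (9). For the second, write
$$
WQ_jf=Q_jf-Q_j\psi+(WQ_j-Q_jW)f .
$$
From (9), $|w|^2\le2T/A$ and $\sum_kw_k^2T_k\le2T$. Also $\sum_k\Sigma_{jk}^2=(\Sigma^2)_{jj}\le\kappa$. Therefore (8) and the Cauchy–Schwarz inequality give
$$
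\|WQ_jf\|\le\sqrt T\big(1+\sqrt{2/A}+\sqrt{2\kappa}\big)+T\sqrt{2\kappa/A}.
$$
In (10), use $\|(I-F)f\|\le\sqrt{T/A}$ with the first of these two summands, and $\|(I-F)f\|\le1$ with the second. This yields
$$
\|h\|^2\le\frac T{\sqrt A}\Big(\sqrt2+1+\sqrt{2/A}+2\sqrt{2\kappa}\Big)\le6T\sqrt{\kappa/A}=\frac{\beta_0T}5,
$$
which contradicts the lower bound.

### D.2. Polynomial models

Take $\widetilde K=K$. If $R_C(j\mid S)\ge1$, then (7) holds. Otherwise the minimizer has $|v|\le1$. So it suffices to show that, for $|v|\le1$ and all $w$,
$$
T\le\frac A3\big(\|\phi\|^2+2\|\psi\|^2\big). \tag{11}
$$
As in Appendix C, we may assume that $f$ is an eigenvector of $W$. With $p:=\|E_jf\|^2$, inequality (6) gives $\min\{p,T\}\le2\|\psi\|^2$. Thus (11) follows once we prove
$$
T\le\frac A3\max\{p,\|\phi\|^2\}. \tag{12}
$$

Work in the space of polynomials of degree at most $n$ in each input. There $\|\partial_k\|_{\rm op}\le\Lambda$, and
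$$
UU^*-U^*U=\sum_kv_k^2(\partial_k\partial_k^*-\partial_k^*\partial_k)\preceq\Lambda^2I .
$$
Put $f_\ell:=E_j\partial_j^\ell f$, so that $\|f_0\|^2=p$ and $f_{n+1}=0$. Fix $\varepsilon>\Lambda^n\|\phi\|$. For $0\le\ell\le n$,
$$
\|f_{\ell+1}-Uf_\ell\|=\|E_j\partial_j^\ell\phi\|\le\varepsilon .
$$
Consequently, for $1\le\ell\le n$,
$$
\begin{aligned}
\|f_\ell\|^2&=\langle f_\ell,f_\ell-Uf_{\ell-1}\rangle+\langle U^*f_\ell,f_{\ell-1}\rangle\\
&\le\varepsilon\|f_\ell\|+\|f_{\ell-1}\|\big(\|f_{\ell+1}\|+\varepsilon+\Lambda\|f_\ell\|\big).
\end{aligned}
$$

Let $y_\ell:=\max\{\|f_\ell\|,\varepsilon\}$. Then
$$
\frac{y_\ell}{y_{\ell-1}}\le\frac{y_{\ell+1}}{y_\ell}+\Lambda+2 .
$$
This follows from the previous display if $y_\ell=\|f_\ell\|$, and it is trivial if $y_\ell=\varepsilon$. Since $y_{n+1}/y_n\le1$, each ratio is at most $1+n(\Lambda+2)\le4n\Lambda$.

The hypothesis on $\Lambda$ gives $\sqrt T\le\Lambda\|\partial_jf\|$ and $\|\partial_j^\ell f\|\le\|f_\ell\|+\Lambda\|\partial_j^{\ell+1}f\|$. Hence
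$$
\sqrt T\le\sum_{\ell=1}^n\Lambda^\ell\|f_\ell\|\le\frac43(4n\Lambda^2)^n\,y_0 .
$$
Letting $\varepsilon$ decrease to $\Lambda^n\|\phi\|$ gives $T\le2(4n\Lambda^3)^{2n}\max\{p,\|\phi\|^2\}$, which is (12). ∎

## Appendix E. Proof of Theorem 4

We use a known maximal-volume argument (see [13]). *A finite family of vectors $b_j$ spanning a space of dimension $r$ has a subfamily $B_0$ of size at most $2r$ such that every other vector equals $\sum_{k\in B_0}v_kb_k$ with $|v|\le1$.*

To see this, assume that $r\ge1$ and that there are more than $2r$ vectors. Work in their span, and choose $B_0$ of size $2r$ maximizing $\det\sum_{k\in B_0}b_kb_k^T$. In $B_0\cup\{j\}$, deleting the index $k$ multiplies this determinant by $1-\ell_k$, where the leverage scores $\ell_k$ sum to $r$. By maximality, $\ell_j$ is the smallest score, so $\ell_j<1/2$. The minimum-norm representation of $b_j$ has $|v|^2=\ell_j/(1-\ell_j)<1$.

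*Choice of $B$.* Write $g(\mathbf x)=g_0(\sum_jx_jb_j)$ with $b_j\in\mathbb R^r$, and apply this fact to obtain $B_1$. For each $j\notin B_1$, the function $g$ is invariant along some $\mathbf e_j-v^{(j)}$, where $v^{(j)}\in\mathbb R^{B_1}$ and $|v^{(j)}|\le1$.

Let $\mathcal V$ be spanned by $s$ leading eigenvectors of $K$. Apply the same fact to the rows outside $B_1$ of the $d\times s$ matrix of these eigenvectors, and call the result $B_2$. Put $B:=B_1\cup B_2$. For each $j\notin B$, we have $\mathbf e_j-w^{(j)}\perp\mathcal V$ for some $w^{(j)}\in\mathbb R^{B_2}$ with $|w^{(j)}|\le1$.

*Use of $K$.* Let $f=\sum_uf_u$ be the ANOVA decomposition. Then $K=\sum_u\|f_u\|^2\mathbf 1_u\mathbf 1_u^T$, and hence
$$
\Gamma:=\sum_{i>s}\gamma_i=\sum_u\|f_u\|^2\operatorname{dist}(\mathbf 1_u,\mathcal V)^2 .
$$
For $\tau\subseteq B_2$, define $\hat u(\tau):=\{j\notin B:\ w^{(j)}\cdot\mathbf 1_\tau\ge1/2\}$. Call $u$ *regular* if $u\setminus B=\hat u(u\cap B_2)$. If $u$ is not regular, some $j\notin B$ has $|(\mathbf e_j-w^{(j)})\cdot\mathbf 1_u|\ge1/2$, so $\operatorname{dist}(\mathbf 1_u,\mathcal V)^2\ge1/8$. The sum $h$ of the regular ANOVA terms of $\Pi_nf$ therefore satisfies
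$$
\|f-h\|^2\le\delta+8\Gamma,\qquad\text{where }\delta:=\|f-\Pi_nf\|^2 .
$$

*Use of $g$.* The projections $P_\tau:=\prod_{k\in\tau}Q_k\prod_{k\in B_2\setminus\tau}E_k$ are mutually orthogonal and sum to the identity. If $\hat u(\tau)$ is empty, then $P_\tau h$ depends only on $\mathbf X_B$.

Otherwise, pick $j\in\hat u(\tau)$. The Hermite expansion of $P_\tau h$ in $x_j$ has only the degrees $1,\dots,n$. On the other hand, $P_\tau g$ is invariant along $\mathbf e_j-v^{(j)}$, because $B_2$ is disjoint from $B_1\cup\{j\}$. Put $\rho:=1/(1+|v^{(j)}|^2)\ge1/2$. By (3), the share of $\|P_\tau g\|^2$ carried by the degrees outside $\{1,\dots,n\}$ is at least
$$
\inf_{N\ge0}\Big\{\rho^N+\mathbb P\big(\mathrm{Bin}(N,1-\rho)>n\big)\Big\}.
$$
(If $\rho=1$, everything lies in degree zero.)

This infimum is at least $4^{-(n+1)}$. If $N(1-\rho)\le n+1$, this follows from $\rho\ge4^{-(1-\rho)}$. If $N(1-\rho)>n+1$, Cantelli's inequality bounds the binomial tail from below by $1/(n+2)$. We conclude that
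$$
\|P_\tau g\|\le2^{n+1}\|P_\tau(g-h)\|\quad\text{whenever }\hat u(\tau)\ne\emptyset .
$$

*Conclusion.* Let $h_0:=\sum_{\tau:\,\hat u(\tau)=\emptyset}P_\tau h$, which is a function of $\mathbf X_B$. Summing squares over $\tau$ gives $\|g-h_0\|\le2^{n+1}\|g-h\|$. Since $n\ge1$,
$$
\|f-h_0\|\le\|f-g\|+2^{n+1}\big(\|f-g\|+\sqrt{\delta+8\Gamma}\big)\le2^n\Big(\tfrac52\|f-g\|+\sqrt{32}\,\sqrt{\delta+\Gamma}\Big).
$$
The Cauchy–Schwarz inequality and $25/4+32<40$ complete the proof, because $\mathbb E[f\mid\mathbf X_B]$ is the function of $\mathbf X_B$ closest to $f$. ∎
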